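\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amssymb,amsmath}
\usepackage{enumerate}
\newcommand*{\QEDB}{\hfill\ensuremath{\square}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Kinf}{\mathcal{K}_\infty}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{\bf Fixed-Time Norm Estimation for Discrete-Time Systems:\\ The Minimal Order of Tame Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many states are needed to bound, online and with finite memory, the state of a fixed-time input-to-state stable (FxT-ISS) discrete-time system from a bound on its input. For estimators that are continuous, tame (for instance, semialgebraic), and valid from every initial condition, the minimal order is exactly $1+\lceil(\mu-1)/\ell\rceil$. Here $\mu$ is a memory index of the plant and $\ell$ is the period of a clock available to the estimator. The lower bound allows arbitrary nonlinear gains and arbitrarily long settling times. Without a clock, the minimal order is one for systems with an extinction-based Lyapunov function, and it is the graph diameter for min-consensus. Thus, within this class, the shift register supplied by a finite-horizon Lyapunov function cannot in general be shortened. Tameness is essential: every FxT-ISS system has a time-invariant, globally Lipschitz estimator with three states. We apply the results to deadbeat loops, small-gain interconnections, and norm observers.
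\end{abstract}

\section{INTRODUCTION}
A stability certificate can often be run online. If a Lyapunov function obeys a dissipation inequality, then the associated comparison equation, driven by the available signals, bounds the unmeasured state. Such \emph{norm estimators} characterize input-output-to-state stability \cite{KSW}; see \cite{CaiTeel} for the discrete-time theory and \cite{Zhang} for estimators driven by bounds on unknown inputs. They are attractive because a single state suffices, whatever the order of the plant. However, the usual scalar estimate forgets a disturbance only asymptotically. A fixed-time input-to-state stable (FxT-ISS) plant forgets it after a bounded number of steps \cite{Mazenc,PartI,PartII}, and it is natural to ask the same of the estimate.

Rubaiyat and Poveda recently proposed two certificates for FxT-ISS. Their extinction-based Lyapunov functions \cite{PartI} rest on a scalar comparison equation that reaches zero in fixed time. Their finite-horizon Lyapunov functions \cite{PartII} cover more systems, including deadbeat loops and min-consensus, but they bound the state by the maximum of the last $M$ inputs. Running that bound takes a shift register with $M$ states. The two papers show that the second class of certificates is strictly larger, but they do not address whether a shorter recursion could replace the register. Results on data streams suggest that one could. The exact maximum over a sliding window requires memory linear in the window length \cite{Datar}, but if the window is allowed to be twice as long, then two registers and a counter suffice \cite[Thm.~15]{Slack}. A norm estimator may enlarge the window arbitrarily and distort the maximum by any nonlinear gain. We know of no earlier lower bound that allows this freedom.

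This paper answers the question in two parts. First, we find the minimal order, for every FxT-ISS plant, of estimators that are continuous, tame, and valid from every initial condition. Tame maps include all those built from finitely many polynomials, powers, exponentials, logarithms, maxima, and minima. The order is $1+\lceil(\mu-1)/\ell\rceil$, where $\mu\le M$ is a memory index of the plant and $\ell$ is the period of an auxiliary clock. Without a clock ($\ell=1$), the register obtained from \cite{PartII} is therefore optimal for min-consensus, while for small-gain interconnections it can be shortened by the number of loop iterations. Second, we construct a time-invariant, globally Lipschitz estimator with three states for every $M$. It uses a periodic function of the logarithm of a state, so tameness cannot be removed from the first result. The main step is the lower bound. Its proof uses Brouwer's theorem to find an initial condition from which the estimator cannot build a clock of its own, and then counts dimensions. This adapts two older ideas: the unavoidability of metastable states in continuous devices \cite{Marino}, and the use of Ramsey-type inputs to prevent symmetry breaking \cite{NaorStockmeyer}.

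Section~\ref{sec:prelim} collects notation and facts about tame maps. Sections~\ref{sec:tame} and~\ref{sec:three} state the two results and their applications. Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:concl} concludes.

\section{PRELIMINARIES}\label{sec:prelim}
\subsection{Notation}
The Euclidean norm is $|\cdot|$, the distance to a nonempty closed set $\A$ is $|\cdot|_\A$, and $[r]_+:=\max\{r,0\}$. Class $\Kinf$ consists of the increasing homeomorphisms of $\R_{\ge0}$. Powers of a map denote its iterates, and a map is \emph{nilpotent} if some iterate is identically zero. For a sequence $w$ and integers $j\ge N\ge1$, we write
\[
\|w\|_{j,N}:=\max_{j-N\le t<j}|w(t)|.
\]

\subsection{Tame Sets and Maps}
Fix an o-minimal expansion of the real field. A set or map is \emph{tame} if it is definable, with parameters, in this structure. The reader may take ``tame'' to mean ``semialgebraic''. A larger admissible choice, $\R_{\mathrm{an},\exp}$, also contains the exponential, the logarithm, and real powers \cite{DriesMiller}. Tameness is preserved by first-order definitions, in particular by composition and projection. A tame subset of $\R$ is a finite union of points and intervals. We use three standard facts \cite[Chs.~3, 4, 9]{Dries}.
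\begin{enumerate}[(T1)]
\item A tame function $\R^p\to\R$ is continuous outside a closed tame set of dimension less than $p$.
\item Tame maps and finite unions do not increase dimension. A tame subset of $\R^p$ of dimension less than $p$ has empty interior.
\item (Hardt triviality.) Let $P:X\to\Sigma$ be continuous and tame, and let $X_1,\dots,X_a\subset X$ be tame. Then $\Sigma$ has a finite tame partition with the following property. For each part $\Sigma'$ there are tame sets $Y_1,\dots,Y_a\subset Y$ and a homeomorphism $P^{-1}(\Sigma')\to Y\times\Sigma'$ whose second component is $P$ and which maps each $X_i\cap P^{-1}(\Sigma')$ onto $Y_i\times\Sigma'$.
\end{enumerate}

\section{MINIMAL-ORDER TAME ESTIMATORS FOR FXT-ISS SYSTEMS}\label{sec:tame}
The plant is
\begin{equation}\label{eq:plant}
x^+=g(x,u),\qquad x\in\R^n,\quad u\in\R^m,
\end{equation}
and $\A\subset\R^n$ is nonempty and closed. Neither $g$ nor $\A$ needs to be tame.

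\begin{assumption}\label{ass:fxt}
There are $M\ge1$ and $\chi\in\Kinf$ such that every solution of \eqref{eq:plant} satisfies $|x(j)|_\A\le\chi(\|u\|_{j,M})$ for all $j\ge M$. \QEDB
\end{assumption}

By time invariance, this holds whenever $\A$ is FxT-ISS in the sense of \cite[Def.~1]{PartII}. If a finite-horizon Lyapunov function \cite[Def.~2]{PartII} is known, then $M$ can be taken to be its horizon.

A \emph{filter of order $k\ge1$ and period $\ell\ge1$} is a system
\begin{equation}\label{eq:filter}
z^+=f(z,q,w),\quad q^+=q+1\bmod\ell,\quad y=h(z,q),
\end{equation}
with $z\in\R^k$, $q\in\{0,\dots,\ell-1\}$, and $w,y\in\R_{\ge0}$, where $f$ and $h$ are continuous for each $q$. It is tame if these maps are tame. The clock $q$ is a finite phase variable as in \cite[Rem.~1]{PartII}, and $\ell=1$ is the time-invariant case. The next definition is a fixed-time counterpart of \cite[Def.~2.4]{KSW}, in which $w$ is a known bound on the disturbance.

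\begin{definition}\label{def:est}
A filter is a \emph{FxT norm estimator} for \eqref{eq:plant} if there are $N\ge1$ and $\rho,\gamma\in\Kinf$ such that
\begin{align}
|x(j)|_\A&\le\rho(y(j)),\label{eq:cover}\\
y(j)&\le\gamma(\|w\|_{j,N})\label{eq:forget}
\end{align}
for all $j\ge N$, all $x(0),z(0),q(0)$, and all sequences with $|u(t)|\le w(t)$ for every $t$. \QEDB
\end{definition}

Both inequalities survive an increase of $N$. No stability or boundedness is required of $z$.

\subsection{The Memory Index and the Minimal Order}
For $L\ge i\ge1$ and $s,r\ge0$, let $\Delta_i^L(s,r)\in[0,\infty]$ be the supremum of $|x(L)|_\A$ over all $x(0)$ and all inputs with
\[
|u(t)|\le s\ \ (t<L-i),\qquad |u(t)|\le r\ \ (L-i\le t<L).
\]
This quantity is nondecreasing in $s$ and $r$, nonincreasing in $L$, and finite for $L\ge M$.

\begin{definition}\label{def:mu}
The \emph{memory index} $\mu$ is the least $i\ge1$ for which there are $L\ge i$ and $\bar s>0$ such that
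\begin{enumerate}[(a)]
\item $\Delta_i^L(\bar s,r)\to0$ as $r\downarrow0$;
\item $\sup_{s\ge0}\Delta_i^L(s,r)<\infty$ for every $r\ge0$. \QEDB
\end{enumerate}
\end{definition}

Thus, $\mu$ steps erase the effect of small inputs and reduce the effect of arbitrarily large inputs to a bounded one. Inputs of intermediate size may be felt for much longer. Taking $i=L=M$ shows that $\mu\le M$. Let
\[
K_\ell(\nu):=1+\left\lceil\frac{\nu-1}{\ell}\right\rceil,\qquad\text{so that }K_1(\nu)=\nu.
\]
We can now state the first main result. Proofs are deferred to Section~\ref{sec:proofs}.

\begin{theorem}\label{thm:order}
Under Assumption~\ref{ass:fxt}, the least order of a tame FxT norm estimator of period $\ell$ for \eqref{eq:plant} is $K_\ell(\mu)$. This order is attained by a piecewise-affine filter. \QEDB
\end{theorem}

The lower bound comes from a statement about filters alone: a tame filter that always forgets its input eventually must sometimes forget it early.

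\begin{proposition}\label{prop:core}
Let a tame filter of order $k$ and period $\ell$ satisfy \eqref{eq:forget} along all solutions for $j\ge N$, where $N\ge d:=(k-1)\ell+2$. Let $c:(0,\infty)\to\R_{\ge0}$ be nondecreasing and let $r_0\ge0$. Suppose that either
\begin{enumerate}[(i)]
\item $c$ is positive and $r_0=0$, or
\item $c$ is unbounded.
\end{enumerate}
Then there are a nonincreasing input $w$ with values in $(r_0,\infty)$, an initial condition, and a time $j\in[N,N+k\ell]$ such that $y(j)<c(w(j-d))$. \QEDB
\end{proposition}

\begin{corollary}\label{cor:hold}
Let $N\ge\nu\ge1$ and $\rho\in\Kinf$. If a tame filter satisfies \eqref{eq:forget} and $w(j-\nu)\le\rho(y(j))$ along all solutions for $j\ge N$, then $k\ge K_\ell(\nu)$. \QEDB
\end{corollary}

\begin{remark}
Continuity and arbitrary initialization are both needed in Theorem~\ref{thm:order}. Indeed, $K_\mu(\mu)\le2$, so two states suffice once a clock of period $\mu$ is available. If discontinuous maps are allowed, one more real state can count modulo $\mu$. If the initial state may be prescribed, a planar rotation can do so. The lower bound also holds for an arbitrary phase map on $\ell$ points, as one sees by restricting to a cycle of that map. \QEDB
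\end{remark}

\subsection{Connections with Extinction-Based and Small-Gain Certificates}
An extinction-based Lyapunov function \cite[Def.~3]{PartI} satisfies $\alpha_1(|x|_\A)\le V(x)\le\alpha_2(|x|_\A)$ and
\begin{equation}\label{eq:ext}
V(x^+)\le\omega(V(x))+\gamma_u(|u|),
\end{equation}
where $\alpha_1,\alpha_2,\gamma_u\in\Kinf$ and $\omega:\R_{\ge0}\to\R_{\ge0}$ is nondecreasing and nilpotent.

The small-gain theorem \cite[Thm.~2]{PartII} concerns two subsystems with $\A=\{0\}$. Write $i'=3-i$ for $i\in\{1,2\}$. Its hypotheses provide Lyapunov values $v_i(j)\ge\underline\alpha_i(|x_i(j)|)$ that satisfy
\begin{equation}\label{eq:sg}
v_i(j)\le\gamma_{ii'}(\|v_{i'}\|_{j,M_0})+\gamma_i(\|u\|_{j,M_0}),\quad j\ge M_0.
\end{equation}
Here $\underline\alpha_i,\gamma_i\in\Kinf$, and $\gamma_{ii'}$ is continuous, nondecreasing, and zero at zero. The loop gains
\[
\Gamma_{i,r}(s):=\gamma_{ii'}\bigl(\gamma_{i'i}(s)+\gamma_{i'}(r)\bigr)+\gamma_i(r)
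\]
are required to obey $\Gamma_{i,r}^{N_0}(s)\le\vartheta_i(r)$ for all $s,r\ge0$, with $\vartheta_i\in\Kinf$. The proof given there shows that
\begin{equation}\label{eq:sgconcl}
v_i(j)\le\vartheta_i(\|u\|_{j,j}),\qquad j\ge2N_0M_0.
\end{equation}

\begin{proposition}\label{prop:cert}
(a) A plant with an extinction-based Lyapunov function has $\mu=1$. (b) An interconnection satisfying the hypotheses of \cite[Thm.~2]{PartII} has $\mu\le2M_0$. \QEDB
\end{proposition}

The horizon in \eqref{eq:sgconcl} suggests a register of length $2N_0M_0$. By Theorem~\ref{thm:order}, $2M_0$ states suffice for every $N_0$. The bound in (b) is attained by a cascade of two delay lines of length $M_0$, as the next example shows.

\subsection{Examples in Control and Multi-Agent Coordination}
In the first two examples, the lower bound persists even when $u$ is measured and supplied to $f$ as a further argument.

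\begin{example}[Deadbeat loops]
Let $x^+=Ax+Bu$ and $\A=\{0\}$, with $A$ nilpotent and $B\ne0$. Let $\nu$ be the least integer with $A^\nu B=0$. Since $x(n)$ is a linear function of the last $\nu$ inputs, $\mu\le\nu$. Choose a unit vector $e$ with $A^{\nu-1}Be\ne0$. The vectors $Be,\dots,A^{\nu-1}Be$ are linearly independent. Hence $x(0)=0$ and $u=we$ give
\[
|x(j)|=\Bigl|\sum_{i=1}^{\nu}w(j-i)A^{i-1}Be\Bigr|\ge c_0\,w(j-\nu)
\]
for $j\ge\nu$ and some $c_0>0$. Substituting $u=we$ into a tame estimator gives a tame filter to which Corollary~\ref{cor:hold} applies. The minimal tame order is thus $K_\ell(\nu)$, whether or not $u$ is measured, and $\mu=\nu$. \QEDB
\end{example}

\begin{example}[Min-consensus]
On a strongly connected digraph of diameter $D\ge1$, let $x_a^+=\min_{b\in\mathcal N_a\cup\{a\}}x_b+u_a$, where $\mathcal N_a$ is the set of in-neighbors of $a$. Let $\A$ be the consensus line. Assumption~\ref{ass:fxt} holds with $M=D$ \cite[Ex.~3]{PartII}. Choose nodes $a,b$ with $\operatorname{dist}(a,b)=D$. Start at $x(0)=0$, let $u_a=-w$, and set the other inputs to zero. By induction, every node $b'$ satisfies
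\[
x_{b'}(j)=-\sum_{0\le t<j-\operatorname{dist}(a,b')}w(t).
\]
Therefore $\sqrt2\,|x(j)|_\A\ge x_b(j)-x_a(j)\ge w(j-D)$ for $j\ge D$. As before, the minimal tame order is $K_\ell(D)$, whether or not $u$ is measured, and $\mu=D$. \QEDB
\end{example}

\begin{example}[A planar plant with a long memory]
Fix $M\ge2$, let $e_i:=(1,i)$, and consider $x^+=G(x)+ue_1$ with $\A=\{0\}$ and
\[
G(x):=\sum_{i=1}^{M-1}\bigl[x_1-2|x_2-ix_1|\bigr]_+\,e_{i+1}.
\]
At most one term is nonzero. For $s\ge0$ we have $G(se_i)=se_{i+1}$ if $i<M$, and $G(se_M)=0$. Hence $G^M=0$, and Assumption~\ref{ass:fxt} holds because $G$ is globally Lipschitz. A positive pulse of any size keeps the state away from zero for $M$ steps, so $\mu=M$. Thus $\mu$ is not bounded by the order of the plant. The example also shows that two tame states can hold an \emph{isolated} pulse for any prescribed time and then erase it. Proposition~\ref{prop:core} therefore cannot be obtained by bounding settling times in terms of dimension. \QEDB
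\end{example}

\section{A THREE-STATE LIPSCHITZ ESTIMATOR}\label{sec:three}
We now remove the tameness requirement and keep $\ell=1$.

\subsection{Construction and Result}
We use two registers that are cleared in alternation, in the spirit of the block method of \cite{Slack}. The role of the counter is played by the logarithm of an ordinary exponential estimate $p$. This clock is disturbed only when the input overtakes $p$, and at such times the older inputs are no longer needed.

Fix $M\ge1$ and $\lambda\in(0,1)$. For $i\in\{0,1\}$, set $\kappa_i(0):=0$ and, for $r>0$,
\[
\kappa_i(r):=\min\bigl\{1,[2\operatorname{dist}(\log_\lambda r,\,iM+2M\mathbb Z)-1]_+\bigr\}.
\]
The state is $(p,a_0,a_1)\in\R^3$, and
\begin{equation}\label{eq:three}
\begin{aligned}
p^+&=\max\{w,\lambda|p|\},\\
a_i^+&=\max\bigl\{w,\ \lambda\kappa_i(|p|)\min\{|a_i|,|p|\}\bigr\},\\
y&=\lambda^{1-M}\max\{|a_0|,|a_1|\}.
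\end{aligned}
\end{equation}
Our second main result is the following.

\begin{theorem}\label{thm:three}
The maps in \eqref{eq:three} are globally Lipschitz, and every solution satisfies
\begin{equation}\label{eq:sandwich}
\|w\|_{j,M}\le y(j)\le\lambda^{1-M}\|w\|_{j,2M},\qquad j\ge2M.
\end{equation}
Under Assumption~\ref{ass:fxt}, \eqref{eq:three} is therefore a time-invariant FxT norm estimator for \eqref{eq:plant}, with $N=2M$ and $\rho=\chi$. \QEDB
\end{theorem}

The factor $\lambda^{1-M}$ can be made arbitrarily close to one. When $w=0$, the output and both registers vanish in fixed time, whereas $p$ decays exponentially.

\subsection{Application: Norm Observers for Linear Plants}
Consider the possibly unstable plant
\begin{equation}\label{eq:obs}
x^+=Ax+u,\qquad \eta=Cx,\qquad |u|\le w,
\end{equation}
where $(A,C)$ is observable. Let $\nu$ be its observability index, that is, the least integer such that $C,CA,\dots,CA^{\nu-1}$ have no common nonzero null vector. A \emph{FxT norm observer} is a filter whose update map $f$ also receives $\eta$, and which satisfies Definition~\ref{def:est} with $\A=\{0\}$ and with $w+|\eta|$ in place of $w$ in \eqref{eq:forget}. Its output at time $j$ uses the data up to time $j-1$.

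\begin{corollary}\label{cor:obs}
The least order of a tame FxT norm observer of period $\ell$ for \eqref{eq:obs} is $K_\ell(\nu)$. There is also a time-invariant, globally Lipschitz FxT norm observer of order three. \QEDB
\end{corollary}

For a single output, $\nu=n$. A tame time-invariant observer that merely bounds $|x|$ in fixed time then needs as many states as a full-order deadbeat observer, although one state suffices for an asymptotic bound.

\section{PROOFS}\label{sec:proofs}
\subsection{Two Lemmas on Tame Sets}
A \emph{growth function} is a continuous increasing map $\phi:[1,\infty)\to[1,\infty)$ with $\phi(t)>t$. Any finitely many nondecreasing real functions on $[1,\infty)$ are strictly dominated by a growth function. With $t_0:=1$, let
\[
S_p(\phi):=\{t\in[1,\infty)^p:\ t_i\ge\phi(t_{i-1}),\ 1\le i\le p\}.
\]
This set is closed, has nonempty interior, and shrinks when $\phi$ is enlarged. The first lemma is a form of the known fact that tame predicates cannot distinguish rapidly growing sequences; compare \cite{BukhMatousek}.

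\begin{lemma}\label{lem:sparse}
For every tame $X\subset\R^p$ there is a growth function $\phi$ such that $S_p(\phi)$ is contained in $X$ or disjoint from $X$. If $\dim X<p$, the second alternative holds.
\end{lemma}

\emph{Proof:} The second claim follows from the first and (T2). We prove the first by induction on $p$. For $p=1$, some half-line $(r,\infty)$ lies in $X$ or misses $X$.

Let $p>1$. For $t'\in\R^{p-1}$, let $b(t')$ be the infimum of those $r\ge0$ for which $\{t'\}\times(r,\infty)$ lies in $X$ or misses $X$. Let $X'$ be the set of $t'$ for which the first case occurs for large $r$. Both $b$ and $X'$ are tame. By (T1), $b$ is continuous outside a closed tame set $E$ with $\dim E<p-1$. By induction, choose $\phi_0$ such that $S_{p-1}(\phi_0)$ misses $E$, and lies in $X'$ or misses $X'$.

For each $r$, the set $\{t'\in S_{p-1}(\phi_0):t_{p-1}\le r\}$ is compact. Let $B(r)$ be the maximum of $b$ on this set, or zero if the set is empty. Choose a growth function $\phi>\max\{\phi_0,B\}$. If $t=(t',t_p)\in S_p(\phi)$, then $t'\in S_{p-1}(\phi_0)$ and $t_p>b(t')$. Hence $t\in X$ if and only if $t'\in X'$. \hfill$\blacksquare$

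\begin{lemma}\label{lem:fixed}
Let $\Sigma$ be tame, and let $\sigma$ be a tame map on $\R^k\times\Sigma$ with finitely many values. Then $\Sigma$ has a finite tame partition with the following property. If $s,s'$ lie in the same part and $F:\R^k\to\R^k$ is continuous, then $\sigma(F(z),s')=\sigma(z,s)$ for some $z\in\R^k$.
\end{lemma}

\emph{Proof:} Apply (T3) to the projection $\R^k\times\Sigma\to\Sigma$ and the level sets of $\sigma$. For $s,s'$ in the same part, we obtain a homeomorphism $\Theta$ of $\R^k$ with $\sigma(\Theta(z),s)=\sigma(z,s')$ for all $z$.

Next apply (T3) to $z\mapsto|z|$ and the level sets of $\sigma(\cdot,s)$. One part contains a half-line $[R,\infty)$ with $R>0$. Thus $\{|z|\ge R\}$ is identified with $Y\times[R,\infty)$, and $\sigma(\cdot,s)$ depends only on the first factor. The map $(v,r)\mapsto(v,R)$, extended by the identity on the ball $\{|z|\le R\}$, is a continuous retraction $\pi$ of $\R^k$ onto that ball. It preserves $\sigma(\cdot,s)$.

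By Brouwer's theorem, $\pi\circ\Theta\circ F$ has a fixed point $z$ in the ball. Then $\sigma(z,s)=\sigma(\Theta(F(z)),s)=\sigma(F(z),s')$. \hfill$\blacksquare$

\subsection{Proofs of Proposition \ref{prop:core} and Corollary \ref{cor:hold}}
Set $L:=N+k\ell$ and $T:=L-\ell\ge N$. Suppose, for a contradiction, that
\begin{equation}\label{eq:hold}
y(j)\ge c(w(j-d)),\qquad N\le j\le L,
\end{equation}
for all initial conditions and all nonincreasing inputs with values in $(r_0,\infty)$. We will find $k+d$ inputs and outputs of widely different sizes that are determined by only $k+d-1$ numbers.

\emph{Step 1: Two tame objects.} Let $X\subset\R^{k+d}$ be the set of all vectors
\begin{multline*}
\bigl(y(0),\,y(1),\,y(1+\ell),\dots,y(1+(k-1)\ell),\\
w(0),\dots,w(d-2)\bigr)
\end{multline*}
generated by solutions of the filter, from any initial phase. There are $k+1$ outputs in this vector, and the last is $y(d-1)$. For each initial phase, the vector is a tame function of $z(0),w(0),\dots,w(d-2)$. By (T2), $\dim X\le k+d-1$.

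For $s=(s_0,\dots,s_{2T})\in\Sigma:=(0,\infty)^{2T+1}$ and $z\in\R^k$, run the filter from $z(0)=z$, $q(0)=0$ with $w(t)=s_{2t+1}$ for $t<T$. Define
\[
\sigma_j(z,s):=\#\{0\le i\le2T:\ s_i>y(j)\},\quad N\le j\le T.
\]
The map $\sigma:=(\sigma_N,\dots,\sigma_T)$ is tame and has finitely many values. Fix the partition of $\Sigma$ given by Lemma~\ref{lem:fixed}.

\emph{Step 2: Choice of scales.} Given a growth function $\phi$, call a positive tuple $(a_1,\dots,a_p)$ \emph{spread} if
\[
\begin{cases}
(1/a_1,\dots,1/a_p)\in S_p(\phi)&\text{in case (i)},\\
(a_p,\dots,a_1)\in S_p(\phi)&\text{in case (ii)}.
\end{cases}
\]
Write $a\gg b$ when $(a,b)$ is spread. A tuple with $p\ge2$ is spread exactly when $a_1\gg\dots\gg a_p$, and it is then strictly decreasing. We choose $\phi$ so large that:
\begin{enumerate}[(S1)]
\item no spread tuple lies in $X$;
\item all spread tuples in $\Sigma$ lie in one part of the partition;
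\item $a\gg b$ implies $a>\gamma(b)$ and $c(a)\ge b>r_0$.
\end{enumerate}
Inversion and reversal are tame bijections of the positive orthant, so Lemma~\ref{lem:sparse} gives (S1) and (S2). For (S3) in case (i), it suffices that $\phi(t)$ exceed $1/\gamma^{-1}(1/t)$ and $1/c(1/t)$. In case (ii), it suffices that $\phi(t)$ exceed $\gamma(t)$, $r_0$, and $\inf\{a:c(a)\ge t\}$.

Fix $s_0\gg s_1\gg\dots\gg s_{2L}$. Since $\phi$ is increasing,
\begin{equation}\label{eq:gap}
s_0\ge a\ge s_i,\quad s_{i+1}\ge b\ge s_{2L}\quad\Longrightarrow\quad a\gg b.
\end{equation}
Apply the input $w(t):=s_{2t+1}$ for $t<L$, held constant afterwards. By \eqref{eq:forget}, \eqref{eq:hold}, and (S3), every solution with this input satisfies
\begin{equation}\label{eq:range}
s_{2(j-d)+2}\le y(j)<s_0,\qquad N\le j\le L.
\end{equation}

\emph{Step 3: A solution that descends with its input.} Put $s:=(s_0,\dots,s_{2T})$ and $s':=(s_{2\ell},\dots,s_{2L})$. Both tuples are spread. Let $F$ be the continuous map $z(0)\mapsto z(\ell)$ for our input and $q(0)=0$. By (S2) and Lemma~\ref{lem:fixed}, there is $z_\star$ with
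\begin{equation}\label{eq:sig}
\sigma(F(z_\star),s')=\sigma(z_\star,s).
\end{equation}
From now on consider the solution with $z(0)=z_\star$ and $q(0)=0$. For $N\le j\le L$, let
\[
J(j):=\#\{0\le i\le2L:\ s_i>y(j)\}.
\]
Let $N\le j\le T$. By \eqref{eq:range}, $\sigma_j(z_\star,s)=J(j)\ge1$. Since $q(\ell)=0$, the run that defines $\sigma(F(z_\star),s')$ is our solution shifted by $\ell$ steps. Hence $\sigma_j(F(z_\star),s')$ counts the indices $i\ge2\ell$ with $s_i>y(j+\ell)$. By \eqref{eq:sig} this count is positive, so it equals $J(j+\ell)-2\ell$. We obtain
\begin{equation}\label{eq:stationary}
J(j+\ell)=J(j)+2\ell,\qquad N\le j\le T.
\end{equation}

\emph{Step 4: Counting.} By \eqref{eq:stationary} at $j=N$, there is $t\in[N,N+\ell-1]$ with $J(t+1)\ge J(t)+2$. Consider the $k+1$ times
\[
t,\ \ t+1,\ \ t+1+\ell,\ \dots,\ t+1+(k-1)\ell=t+d-1.
\]
They lie in $[N,L]$. By the choice of $t$ and \eqref{eq:stationary}, $J$ increases by at least two from each of them to the next. If $J(j')\ge J(j)+2$, then $y(j)\ge s_{J(j)}$ and $y(j')<s_{J(j)+1}$, so $y(j)\gg y(j')$ by \eqref{eq:gap} and \eqref{eq:range}. Moreover, \eqref{eq:range} gives $y(t+d-1)\ge s_{2t}$, while $w(t)=s_{2t+1}$. Using \eqref{eq:gap} again,
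\begin{multline*}
y(t)\gg y(t+1)\gg y(t+1+\ell)\gg\dots\gg y(t+d-1)\\
\gg w(t)\gg\dots\gg w(t+d-2).
\end{multline*}
This spread tuple belongs to $X$, as we see by restarting the solution at time $t$. This contradicts (S1) and proves Proposition~\ref{prop:core}.

For Corollary~\ref{cor:hold}, note that $k<K_\ell(\nu)$ is equivalent to $\nu\ge d$. In that case, $y(j)\ge\rho^{-1}(w(j-d))$ for all $j\ge N$ and all nonincreasing inputs. This contradicts Proposition~\ref{prop:core} with $c=\rho^{-1}$ and $r_0=0$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:order}}
\emph{Lower bound.} Consider a tame FxT norm estimator of order $k$. Put $i:=(k-1)\ell+1$ and $d:=i+1$. Increase $N$ so that $N\ge\max\{M,d\}$, and put $L:=N+k\ell$. It suffices to verify Definition~\ref{def:mu} for $i$ and $L$, because $\mu\le i$ is equivalent to $k\ge K_\ell(\mu)$.

Let $w$ be nonincreasing and let $N\le j\le L$. Every plant input in the definition of $\Delta_i^j(w(j-d),w(j-1))$ satisfies $|u(t)|\le w(t)$ for $t<j$. The output $y(j)$ does not depend on this input or on $x(0)$. Hence \eqref{eq:cover} and $\Delta_i^j\ge\Delta_i^L$ give
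\begin{equation}\label{eq:delta}
\rho(y(j))\ge\Delta_i^L\bigl(w(j-d),w(j-1)\bigr).
\end{equation}
If condition (a) fails for every $\bar s>0$, then
\[
c(s):=\rho^{-1}\Bigl(\inf_{r>0}\Delta_i^L(s,r)\Bigr)
\]
is positive, and \eqref{eq:delta} contradicts case (i) of Proposition~\ref{prop:core}. If condition (b) fails at $r=r_0$, then $c(s):=\rho^{-1}(\Delta_i^L(s,r_0))$ is unbounded, and \eqref{eq:delta} contradicts case (ii).

\emph{Upper bound.} We combine the block maxima of \cite{Slack} with an extinction map of the kind used in \cite{PartI}. The latter records inputs of intermediate size without an extra state. Take $L$ and $\bar s$ from Definition~\ref{def:mu} for $i=\mu$, let $k:=K_\ell(\mu)$, and define
\[
\theta(r):=\bigl[\min\{r,\bar s\}-\bar s/(2L)\bigr]_+,\qquad r\in\R.
\]
This map is nondecreasing, $\theta(r)\le r$ for $r\ge0$, $\theta^L(\bar s)=\bar s/2$, and $\theta^{2L}=0$. Let $y:=\max_i|z_i|$ and
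\[
z^+:=\begin{cases}
(\max\{w,\theta(z_1)\},\,z_1,\dots,z_{k-1}),&q=0,\\
(\max\{w,z_1\},\,z_2,\dots,z_k),&q\ne0.
\end{cases}
\]
Call a step with $q=0$ a \emph{shift}. We claim that, with $N:=(2L+k)\ell$,
\begin{equation}\label{eq:block}
\|w\|_{j,\mu}\le y(j)\le\|w\|_{j,N},\qquad j\ge N.
\end{equation}

If $j-\mu\le t<j$, then $z_1(t+1)\ge w(t)$. The steps $t+1,\dots,j-1$ include at most $\lceil(\mu-1)/\ell\rceil=k-1$ shifts, so some coordinate of $z(j)$ is at least $w(t)$. This gives the first inequality.

For the second, note that $\theta$ commutes with maxima. The first $2L\ell$ steps after time $j-N$ include $2L$ shifts, which remove the contribution of $z_1(j-N)$ from the first coordinate. From then until time $j$, we have $0\le z_1\le\|w\|_{j,N}$. The remaining $k\ell$ steps include $k$ shifts, which pass this bound to every coordinate. This proves \eqref{eq:block}, and hence \eqref{eq:forget}.

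Finally, if $\|w\|_{j,L}>\bar s$, then $y(j)\ge z_1(j)\ge\theta^L(\bar s)=\bar s/2$. Restarting the plant at time $j-L$ and using \eqref{eq:block}, we get $|x(j)|_\A\le\rho_0(y(j))$ for $j\ge N$, where
\[
\rho_0(r):=\begin{cases}
\Delta_\mu^L(\bar s,r),&r<\bar s/2,\\
\sup_{s\ge0}\Delta_\mu^L(s,r),&r\ge\bar s/2.
\end{cases}
\]
By Definition~\ref{def:mu}, $\rho_0$ is finite and nondecreasing, and it tends to zero at zero. It therefore has a majorant $\rho\in\Kinf$, which gives \eqref{eq:cover}. \hfill$\blacksquare$

\subsection{Proof of Proposition \ref{prop:cert}}
We use an observation from \cite[Lem.~1]{PartI}. A nondecreasing self-map of $\R_{\ge0}$ with a bounded iterate is bounded, since otherwise all its iterates tend to infinity. If it is nilpotent, it also vanishes near zero, since otherwise all its iterates are positive on $(0,\infty)$.

(a) Assumption~\ref{ass:fxt} holds by \cite[Thm.~1]{PartI}. Together with \eqref{eq:ext}, it gives
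\[
\alpha_1\bigl(\Delta_1^{M+1}(s,r)\bigr)\le\omega\bigl(\alpha_2(\chi(s))\bigr)+\gamma_u(r).
\]
The first term on the right is bounded, and it is zero for small $s$. Hence $\mu=1$.

(b) Let $L:=2N_0M_0+2M_0$, and consider a solution as in the definition of $\Delta_{2M_0}^L(s,r)$. Two applications of \eqref{eq:sg}, followed by \eqref{eq:sgconcl}, give
\[
v_i(L)\le\Gamma_{i,r}\bigl(\|v_i\|_{L,2M_0}\bigr)\le\Gamma_{i,r}\bigl(\vartheta_i(\max\{s,r\})\bigr).
\]
Each $\Gamma_{i,r}$ has a bounded iterate and is thus bounded. This gives condition (b) of Definition~\ref{def:mu}. Each $\Gamma_{i,0}$ is nilpotent, so there is $\bar s>0$ with $\Gamma_{i,0}(\vartheta_i(\bar s))=0$ for $i=1,2$. Continuity of $\Gamma_{i,r}$ in $r$ then gives condition (a). \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:three}}
For $a\ge0$ and $0<r<r'$, the inequality $r\ln(r'/r)\le r'-r$ gives
\begin{align*}
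&\bigl|\kappa_i(r')\min\{a,r'\}-\kappa_i(r)\min\{a,r\}\bigr|\\
&\qquad\le(r'-r)+r\,|\kappa_i(r')-\kappa_i(r)|\\
&\qquad\le\bigl(1+2/|\ln\lambda|\bigr)(r'-r).
\end{align*}
The bound also holds for $r=0$, and the dependence on $a$ is $1$-Lipschitz. Hence \eqref{eq:three} is globally Lipschitz.

For all $t\ge0$ we have $w(t)\le a_i(t+1)\le p(t+1)$. Call step $t$ a \emph{refresh} if $w(t)\ge\lambda|p(t)|$. At any other step, $p(t)\ne0$ and the \emph{phase} $\log_\lambda|p|$ increases by exactly one. Fix $j\ge2M$.

To prove the upper bound, let $W:=\|w\|_{j,2M}$. If some $t\in[j-2M,j-1]$ is a refresh, then $p(t+1)\le W$, and so $a_i(j)\le p(j)\le W$. Otherwise, the phases at these $2M$ steps form a progression with difference one. For each $i$, one of them lies within $1/2$ of $iM+2M\mathbb Z$. At that step $\kappa_i=0$ and $a_i^+=w$. Since $a_i^+\le\max\{w,|a_i|\}$ at every step, again $a_i(j)\le W$.

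To prove the lower bound, fix $t\in[j-M,j-1]$. Let $t'$ be the last refresh with $t<t'<j$, and let $t':=t$ if there is none. Since $p(t+1)\ge w(t)$ and $p^+\ge\lambda|p|$, in both cases $w(t')\ge\lambda^{t'-t}w(t)$.

There are at most $M-1$ steps strictly between $t'$ and $j$, and none is a refresh. Any two of their phases therefore differ by at most $M-2$. On the other hand, $\kappa_i<1$ only at distance less than one from $iM+2M\mathbb Z$. A phase with $\kappa_0<1$ and a phase with $\kappa_1<1$ thus differ by more than $M-2$. Hence, for some $i$, we have $\kappa_i=1$ at all of these steps, and so $a_i^+\ge\lambda a_i$ there. It follows that
\[
a_i(j)\ge\lambda^{j-1-t'}w(t')\ge\lambda^{j-1-t}w(t)\ge\lambda^{M-1}w(t).
\]
This proves \eqref{eq:sandwich}. Assumption~\ref{ass:fxt} then gives $|x(j)|_\A\le\chi(y(j))$. \hfill$\blacksquare$

\subsection{Proof of Corollary \ref{cor:obs}}
For $j\ge\nu$, the state $x(j)$ is a fixed linear function of the previous $\nu$ values of $u$ and $\eta$. Hence $|x(j)|\le c_1\|\tilde w\|_{j,\nu}$ for some $c_1>0$, where $\tilde w:=w+|\eta|$. Feed $\tilde w$ to the filter in \eqref{eq:block}, built with $\mu=L=\nu$ and $\bar s=1$, or to \eqref{eq:three} with $M=\nu$. This gives observers of orders $K_\ell(\nu)$ and three, respectively.

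Conversely, take a tame FxT norm observer with $N\ge\nu$, and set $\eta=0$ in its update map. The resulting tame filter satisfies \eqref{eq:forget} for every $w$, because $x\equiv0$, $u\equiv0$ is a solution of \eqref{eq:obs}. By the minimality of $\nu$, there is a unit vector $\xi$ with $CA^i\xi=0$ for $0\le i\le\nu-2$. Then $CA^{\nu-1}\xi\ne0$, so $A^{\nu-1}\xi\ne0$.

Given $w$ and $j\ge N$, start the plant at zero and apply the single pulse $u(j-\nu)=w(j-\nu)\xi$. Then $\eta(t)=0$ for all $t<j$, so the observer and the filter have the same output at time $j$. Therefore
\[
|A^{\nu-1}\xi|\,w(j-\nu)=|x(j)|\le\rho(y(j)).
\]
Corollary~\ref{cor:hold} gives $k\ge K_\ell(\nu)$. \hfill$\blacksquare$

\section{CONCLUSIONS}\label{sec:concl}
For continuous tame estimators that work from every initial condition, the order needed to run a FxT-ISS certificate is determined by the memory index of the plant and the period of the clock. Without a clock, extinction-based certificates need one state, while finite-horizon certificates can need as many states as their horizon. A Lipschitz filter with a log-periodic nonlinearity needs only three. Two questions remain open. We do not know whether two states suffice for every plant when tameness is dropped. Also, the lower bound uses inputs that span many orders of magnitude, and it gives no quantitative limit for estimators that need only work on a prescribed range of magnitudes.

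\end{document}
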